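# Mixed-integer convex representability of semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a set described by polynomial constraints in real variables has an exact mixed-integer convex (MICP) formulation. The solution set of a system of nonstrict polynomial inequalities, bounded or not, has one if and only if it is locally star-shaped. In fixed dimension this can be tested in polynomial time, and logarithmically many binary variables then suffice. If the system may contain a single auxiliary real variable, the question becomes arithmetic. We construct a semialgebraic family of closed sets $S_\theta\subseteq\mathbb R^4$ that are representable exactly when $\theta$ is irrational and not a Liouville number. We also reduce Hilbert's tenth problem over the rationals to representability. By the recent negative solution of that problem, MICP representability of closed semialgebraic sets is undecidable, even in fixed dimension.

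## 1 Introduction

Jeroslow and Lowe [8] determined which sets can be modeled with rational linear constraints and integer variables. Lubin, Zadik and Vielma [11] posed the corresponding problem for mixed-integer convex programming (MICP). They solved it for bounded integer variables and described the general case in terms of convex families of sets. They also proved the *midpoint lemma*, which rules out formulations for the matrices of rank at most one and for the primes. Finding a suitable convex family is essentially the same task as finding a formulation, and the midpoint lemma gives only a necessary condition. Neither provides a way to decide whether a given set is representable.

Later work treated formulations under rationality assumptions [10], the shapes of their convex pieces [17], and convex quadratic formulations [5]. The result closest to ours is due to Xu, Wei and Yu [16]: a compact set is representable exactly when it is a finite union of compact convex sets, and similar statements hold for cones and certain epigraphs. They do not give a test for such a decomposition, and general unbounded sets are not covered. Here we take up the recognition problem for sets given by polynomial constraints in real variables, which include rank, complementarity and nonconvex quadratic constraints. Feasibility, optimization and convexity are all decidable for these sets by Tarski's theorem.

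Section 2 collects definitions and known results. In Section 3 we completely characterize the representable solution sets of systems of polynomial inequalities. The criterion is local and can be checked by an algorithm. We also show that the midpoint lemma misses nonrepresentable sets of this kind already in $\mathbb R^3$. In Section 4 we show that no such criterion survives when one auxiliary real variable is allowed. Representability can then depend on how well a coefficient is approximated by rationals, and deciding it is at least as hard as deciding whether a polynomial has a rational zero. The latter problem was recently shown to be undecidable [12, 14], so the recognition problem raised by [11] has no algorithmic solution for closed semialgebraic sets. Section 5 constructs the formulations needed for these results.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $[x,y]$ for the segment joining $x$ and $y$.

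**Definition 1 ([11]).** A closed convex set $M\subseteq\mathbb R^{n+p+d}$ is an **MICP formulation** of $S\subseteq\mathbb R^n$ with $d$ integer variables if
$$S=\{x:\ (x,y,z)\in M\text{ for some }y\in\mathbb R^p,\ z\in\mathbb Z^d\}.$$
A set with such a formulation is **MICP representable**.

**Definition 2.** A set is **basic closed** if it has the form $\{x\in\mathbb R^n: p_1(x)\ge0,\dots,p_k(x)\ge0\}$ for real polynomials $p_i$. A finite Boolean combination of basic closed sets is **semialgebraic**.

### 2.1 Known results

**Proposition 1 ([11, Proposition 1], [10]).** *A union of $k$ closed convex sets has an MICP formulation with $\lceil\log_2k\rceil$ binary variables. A finite union of MICP representable sets is MICP representable.*

The formulation in [11] has one selector $\zeta_i$ for each set. To get the logarithmic count, make the selectors continuous and require $\sum_i\zeta_ib_i$ to be integral, where the $b_i$ are distinct binary vectors. The second statement follows by applying the first to the formulations themselves.

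**Proposition 2 ([16, Theorem 2.1]).** *A compact MICP representable set is a finite union of compact convex sets.*

A set $S$ is *strongly nonconvex* if it has an infinite subset in which no two distinct points have their midpoint in $S$. The midpoint lemma [11] states that such a set is not representable.

We use the following facts from real algebraic geometry [1, 3].

- A set defined by a first-order formula over the reals is semialgebraic, and a quantifier-free description can be computed. In particular, closures and convex hulls of semialgebraic sets are semialgebraic.
- A semialgebraic set has finitely many connected components, each semialgebraic and path connected.
- By cylindrical decomposition, the domain of a semialgebraic function splits into finitely many *cells* on which the function is continuous. Each cell is a connected real analytic submanifold.
- When the total number of variables is fixed, the numbers of cells and components are polynomial in the number and degree of the polynomials involved. Sentences with rational coefficients can then be decided in polynomial time, with polynomials written densely.

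We also use two classical theorems. The *Tietze–Nakajima theorem* [15] says that a closed connected set $A\subseteq\mathbb R^n$ is convex if each of its points has a neighborhood whose intersection with $A$ is convex. *Gallai's theorem* [7] says that for all $m$ and $k$ there is a $G$ such that every $k$-coloring of $\{0,\dots,G\}^m$ has a monochromatic set $\{b,b+se_1,\dots,b+se_m\}$ with $s\ge1$.

## 3 A characterization for systems of polynomial inequalities

**Definition 3.** A set $S\subseteq\mathbb R^n$ is **locally star-shaped** if for every $x\in S$ there is an $r>0$ such that
$$[x,y]\subseteq S\quad\text{for all }y\in S\text{ with }\|y-x\|<r. \tag{1}$$

The radius may depend on $x$, so this is much weaker than local convexity. For basic closed sets, the next lemma turns it into local convexity at suitable points. Its proof is in the appendix.

**Lemma 1.** *Let $S$ be basic closed and locally star-shaped, and let $x\in S$. Suppose there are an open ball $B$ centered at $x$ and an open ball $N$ such that $[w,y]\subseteq S$ for all $w\in N$ and $y\in S\cap B$. Then $x$ has a neighborhood whose intersection with $S$ is convex.*

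**Theorem 1.** *Let $S=\{x\in\mathbb R^n:p_1(x)\ge0,\dots,p_k(x)\ge0\}$, where $k\ge1$ and the degrees are bounded by $D\ge2$. The following are equivalent.*

- *(a) $S$ is MICP representable.*
- *(b) $S$ is locally star-shaped.*
- *(c) $S$ is a finite union of closed convex semialgebraic sets.*

*In (c), at most $(kD)^{c_n}$ sets are needed, where $c_n$ depends only on $n$.*

*Proof.* Proposition 1 shows that (c) implies (a). Assume (a) and let $x\in S$. The intersection of $S$ with a closed ball about $x$ is compact and representable, so it is a finite union of compact convex sets by Proposition 2. Those that miss $x$ are at positive distance from $x$, which gives (b).

We prove that (b) implies (c) by induction on $n$. The case $n=1$ is clear. For $x\in S$, let $\rho(x)$ be the supremum of the $r\in(0,1]$ that satisfy (1). This is a positive semialgebraic function, so $S$ splits into cells on which $\rho$ is continuous. For each cell that lies in a hyperplane, choose one such hyperplane. Let $H$ be the union of the chosen hyperplanes.

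We first show that $S$ is locally convex off $H$. Let $x\in S\setminus H$ and let $E$ be its cell. Choose an open ball $B$ centered at $x$ so small that $\rho>\operatorname{diam}B$ on $E\cap B$. Then $E\cap B$ is contained in
$$A=\{w\in S\cap B:\ [w,y]\subseteq S\text{ for all }y\in S\cap B\}.$$
The set $A$ is convex. Indeed, if $w,w'\in A$ and $y\in S\cap B$, then the segments from $w'$ to the points of $[w,y]$ lie in $S$, and they fill the triangle $ww'y$.

Since $E$ is a connected analytic manifold, an affine function that vanishes on $E\cap B$ vanishes on $E$. But $E$ lies in no hyperplane, because $x\notin H$. Hence $E\cap B$ affinely spans $\mathbb R^n$, and $A$ contains an open ball. By Lemma 1, $S$ is convex near $x$.

Next we show that each connected component of $S\setminus H$ is convex. Join two of its points $x,y$ by a path within it, and let $P$ be the convex hull of the path. The components of $\mathbb R^n\setminus H$ are convex, so the compact set $P$ misses $H$. The component of $S\cap P$ containing the path is therefore compact, connected and locally convex. By the Tietze–Nakajima theorem, $[x,y]\subseteq S\setminus H$.

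The closures of these components are closed convex semialgebraic subsets of $S$, and they cover $S\setminus H$. The intersection of $S$ with each chosen hyperplane is basic closed and locally star-shaped within that hyperplane. The induction hypothesis covers these intersections.

Finally, for fixed $n$ the numbers of chosen hyperplanes and of components of $S\setminus H$ are polynomial in $kD$. Restriction to a hyperplane increases neither $k$ nor $D$, so the same induction gives the bound. ∎

**Corollary 1.** *MICP representability of a basic closed set with rational coefficients is decidable, in polynomial time when $n$ is fixed. Every representable basic closed set has a formulation with $O_n(\log(kD))$ binary variables and no other integer variables.*

*Proof.* Condition (b) is a first-order sentence in $2n+2$ real variables. The second statement follows from Theorem 1 and Proposition 1. ∎

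*Remark 1.* A polynomial that vanishes on a convex set vanishes on its affine hull. Thus a set defined by polynomial equations is representable exactly when it is a finite union of affine subspaces. The result of [11] on matrices of rank at most one is a special case.

For arbitrary sets, the converse of the midpoint lemma fails because of constructions of Kojman, Perles and Shelah [9]. It fails in the setting of Theorem 1 as well, so the midpoint condition cannot replace (b).

*Example 1.* The set
$$S=\left\{x\in\mathbb R^3:\ (x_3-3x_1x_2+2x_1^3)^4\ge(x_1^2-x_2)^5,\ \ \|x\|\le 1/200\right\}$$
is neither strongly nonconvex nor MICP representable. The appendix verifies both claims.

## 4 MICP representability of closed semialgebraic sets

A closed semialgebraic set is a finite union of basic closed sets, and rational coefficients can be preserved [6]. If the union is $\bigcup_{l=1}^L\{x:p_{l,i}(x)\ge0\ \forall i\}$, then it is the projection onto $x$ of the system
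$$\prod_{l=1}^L(y-l)=0,\qquad p_{l,i}(x)\prod_{l'\ne l}(y-l')^2\ge0\quad\forall l,i. \tag{2}$$
The sets in this section therefore differ from those in Theorem 1 by one auxiliary real variable.

We start from the convex hull of a moment variety and cut small holes in some of its simplicial faces. This device comes from work on covering by convex sets [4, 9]; in [4] it is also combined with simplices that pairwise share at most one vertex. In our construction the holes shrink polynomially at infinity, and their barycentric coordinates carry arithmetic information. Convex combinations with rational weights cannot always be excluded by a formulation, so the holes must keep away from them.

Fix $m\ge1$ and a compact semialgebraic set $\Theta\subseteq[\frac1{4m},\frac1{2m}]^m$. Put $c=1/(100m^2)$ and $W=\mathbb R^m\times\Theta$. For $w=(\xi,\theta)\in W$, we call $\xi$ the *position* of $w$.

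Let $\mathcal P$ be the space of polynomials in $w$ of degree at most $2m+2$. Let $\gamma(w)\in\mathbb R^n$ be the vector of all nonconstant monomials in $\mathcal P$. For $g\in\mathcal P$, replacing monomials by coordinates gives an affine function $\hat g$ on $\mathbb R^n$ with $\hat g(\gamma(w))=g(w)$.

By a *distribution* we mean a finitely supported probability measure $\mu$ on $W$. We write $\gamma(\mu)=\int\gamma\,d\mu$, so that $\hat g(\gamma(\mu))=\int g\,d\mu$. Let $K$ be the closure of the set of all $\gamma(\mu)$, and put
$$v(x)=\sum_{i=1}^m\left(\widehat{\xi_i^2}(x)-\widehat{\xi_i}(x)^2\right).$$
Then $v(\gamma(\mu))$ is the variance of the position under $\mu$. It equals half the expected squared distance between two independent positions. In particular,
$$v(\gamma(\mu))\ge4\ \text{ if two sets of mass at least }1/5\text{ have positions at distance at least }10. \tag{3}$$

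**Definition 4.** Let $e_0=0$ and let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. A **corner** is a tuple $\Delta=(u_0,\dots,u_m)$ with
$$u_i=(a+se_i,\theta),\qquad a\in\mathbb R^m_{\ge0},\quad 12\le s\le|a|,\quad\theta\in\Theta.$$
Its **size** is $t=|a|$ and its **tolerance** is $\varepsilon=c/t$. Its **weights** are $\lambda_i=\theta_i$ for $i\ge1$ and $\lambda_0=1-\sum_i\theta_i$.

We write $a^i=a+se_i$. Note that $t\le|a^i|\le2t$, that $|u_i-u_l|=s$ for $i\ne l$, and that $\lambda_0\in[1/2,3/4]$. Also $\varepsilon\le1/(1200m^2)$.

Let $r_\Delta(w)=\min_i|w-u_i|$. Partition $W$ into sets $V_{\Delta,0},\dots,V_{\Delta,m}$ according to the least index attaining this minimum. Define
$$\varphi_{\Delta,i}(w)=2\varepsilon^{-2}r_\Delta(w)^2+\lambda_i-\varepsilon-\mathbf 1_{V_{\Delta,i}}(w),$$
$$C_i=\{x\in K:\ \hat g(x)\ge0\text{ for every corner }\Delta\text{ and every }g\in\mathcal P\text{ with }g\ge\varphi_{\Delta,i}\text{ on }W\},$$
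and finally
$$S(\Theta)=C_0\cup\dots\cup C_m\cup\{x\in K:\ v(x)\le1\}.$$

Each $C_i$ is closed and convex, so $S(\Theta)$ is closed. It contains every $\gamma(w)$, since these points have variance zero. All the definitions above are first-order. Hence $S(\Theta)$ is semialgebraic, and its description can be computed from that of $\Theta$, uniformly in any parameters.

The first lemma locates the holes.

**Lemma 2.** *Let $\Delta$ be a corner. If $\sum_i\lambda_i'=1$ and $|\lambda_i'-\lambda_i|<\varepsilon$ for all $i$, then $x=\sum_i\lambda'_i\gamma(u_i)$ is a convex combination that does not belong to $S(\Theta)$.*

*Proof.* Since $\lambda_i>\varepsilon$, the $\lambda'_i$ are positive. Let $\mu$ put mass $\lambda'_i$ on $u_i$. Then $v(x)\ge4$ by (3).

Fix $i$ and write $\varphi=\varphi_{\Delta,i}$. We have $\int\varphi\,d\mu=\lambda_i-\varepsilon-\lambda_i'<0$, so there is a $\beta>0$ with $\int\varphi\,d\mu+\beta<0$. The vertices of $\Delta$ are affinely independent, so some affine function $\ell$ equals $\varphi+\beta$ at all of them. As $\varphi$ is continuous at the vertices, $\ell\ge\varphi$ on a neighborhood of them.

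Outside that neighborhood, $\Pi(w)=\prod_h\|w-u_h\|^2$ is at least a positive multiple of $1+\|w\|^2$, while $\varphi-\ell=O(1+\|w\|^2)$. For large $L$, the polynomial $g=\ell+L\Pi\in\mathcal P$ therefore satisfies $g\ge\varphi$ on $W$. It has $\hat g(x)=\int\varphi\,d\mu+\beta<0$, so $x\notin C_i$. ∎

The parity argument behind the midpoint lemma, applied modulo $q$, now gives a necessary condition.

**Lemma 3.** *Suppose $S(\Theta)$ has a formulation with $d$ integer variables. Let $\theta\in\Theta$ and let $q\ge1$ be an integer. Then $\mathbb R^m\times\{\theta\}$ has a coloring with $q^d$ colors such that, if some corner of size $t$ is monochromatic, then*
$$|\theta-b/q|\ge \frac{c}{mt}\qquad\text{for all }b\in\mathbb Z^m.$$

*Proof.* For each $w$, choose a point $(\gamma(w),y_w,z_w)$ of the formulation with $z_w$ integral, and color $w$ by $z_w$ modulo $q$. Suppose $\Delta$ is monochromatic and $|\theta-b/q|<\varepsilon/m$. Put $\lambda'_i=b_i/q$ for $i\ge1$ and $\lambda'_0=1-\sum_ib_i/q$. These numbers satisfy the hypothesis of Lemma 2. However,
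$$\sum_{i=0}^m\lambda'_iz_{u_i}=z_{u_0}+\sum_{i=1}^mb_i\,\frac{z_{u_i}-z_{u_0}}q\in\mathbb Z^d .$$
Convexity of the formulation then puts $\sum_i\lambda'_i\gamma(u_i)$ in $S(\Theta)$, a contradiction. ∎

**Definition 5.** The set $\Theta$ **repels the rationals** if there are $\kappa,\tau>0$ such that $|q\theta-b|\ge\kappa q^{-\tau}$ for all $\theta\in\Theta$, all $b\in\mathbb Z^m$ and all integers $q\ge1$.

A single real number repels the rationals exactly when it is irrational and not a Liouville number. The main technical step is the following sufficient condition, which is proved in Section 5.

**Lemma 4.** *The set $S(\Theta)$ is always locally star-shaped. If $\Theta$ repels the rationals, then $S(\Theta)$ is MICP representable.*

**Theorem 2.** *There is a semialgebraic subset of $\mathbb R^4\times[1/4,1/2]$, defined with rational coefficients, whose fibers $S_\theta\subseteq\mathbb R^4$ have the following properties.*

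- *(a) Each $S_\theta$ is closed and locally star-shaped, and is not a finite union of convex sets.*
- *(b) If $S_\theta$ has a formulation with $d$ integer variables, then $|\theta-b/q|\ge1/(2400\,q^d)$ for all integers $b$ and $q\ge1$.*
- *(c) $S_\theta$ is MICP representable if and only if $\theta$ is irrational and not a Liouville number.*

*Proof.* Take $m=1$ and $\Theta=\{\theta\}$. On $K$, every coordinate is an affine function of the four coordinates corresponding to $\xi,\xi^2,\xi^3,\xi^4$. Let $S_\theta$ be the projection of $S(\{\theta\})$ onto these. It is affinely isomorphic to $S(\{\theta\})$, and it is defined by one formula with parameter $\theta$.

For any integer $k\ge1$, consider the $k+1$ positions $12k,12(k+1),\dots,24k$. Any two of them form a corner of size at most $24k$. By Lemma 2, no convex subset of $S_\theta$ contains two of the corresponding points. Together with Lemma 4, this proves (a).

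For $k=q^d$, two of these points have the same color in Lemma 3, which proves (b). Statement (c) follows from (b) and Lemma 4. ∎

Thus $S_{1/3}$ is not representable, while $S_{\sqrt2-1}$ is representable, but only with unbounded integer variables. The parameters of each kind are dense. A property expressible by a first-order formula, such as condition (b) of Theorem 1, holds for a finite union of points and intervals of parameters. No such property can therefore characterize representability of closed semialgebraic sets in $\mathbb R^4$.

**Theorem 3.** *From a polynomial $f$ with integer coefficients in $k$ variables, one can compute a closed semialgebraic set $S\subseteq\mathbb R^n$, with $n$ depending only on $k$, such that*
$$S\text{ is MICP representable}\iff f\text{ has no zero in }\mathbb Q^k .$$
*The set can be given as $\{x:\exists y\in\mathbb R,\ p_1(x,y)\ge0,\dots,p_r(x,y)\ge0\}$ with integer polynomials $p_i$.*

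*Proof.* We first pass to a compact set, by a variant of R. M. Robinson's homogenization trick (see [13]). Let $F(y_0,y)$ be the homogenization of $f$, put $m=k+2$, and let
$$\Theta_0=\{(y_0,y,y')\in[-1,1]^m:\ F(y_0,y)=0,\ \ y_0^2+2y'^2=1\}.$$
A rational point of $\Theta_0$ has $y_0\ne0$, because $\sqrt2$ is irrational, and so gives the zero $y/y_0$ of $f$. Conversely, rational points are dense on the ellipse $y_0^2+2y'^2=1$. If $f(u)=0$ with $u$ rational, then a rational point of the ellipse with $|y_0|$ small gives $(y_0,y_0u,y')\in\Theta_0$.

Let $\Theta$ be the image of $\Theta_0$ under a rational affine bijection from $[-1,1]^m$ to $\mathcal B=[\frac1{4m},\frac1{2m}]^m$, and let $S=S(\Theta)$. Summing squares and clearing denominators gives an integer polynomial $h$ with $\Theta=\{\theta\in\mathcal B:h(\theta)=0\}$.

Suppose $\Theta$ has no rational point, and consider $b/q$ with $b\in\mathbb Z^m$ and $q\ge1$. If $b/q\notin\mathcal B$, its distance from $\mathcal B$ is at least $1/(4mq)$. If $b/q\in\mathcal B$, then $|h(b/q)|\ge q^{-\deg h}$. Since $h$ is Lipschitz on $\mathcal B$, the distance from $b/q$ to $\Theta$ is then at least a fixed positive multiple of $q^{-\deg h}$. So $\Theta$ repels the rationals, and $S$ is representable by Lemma 4.

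Now suppose that $\theta=b/q\in\Theta$ and that $S$ has a formulation with $d$ integer variables. The coloring in Lemma 3 then has no monochromatic corner. Take $G$ from Gallai's theorem for $q^d$ colors, and restrict the coloring to the positions in $\{12G,12(G+1),\dots,24G\}^m$. We obtain monochromatic positions $a,a+se_1,\dots,a+se_m$ with $12\le s\le12G\le|a|$. They form a corner, a contradiction.

Finally, a description of $S$ as a union of basic closed sets with integer coefficients exists by [6]. It can be found by enumerating candidates and testing equality. Now apply (2). ∎

OpenAI [12] recently proved that no algorithm decides whether an integer polynomial has a rational zero. Sun [14] proved the same for polynomials in 27 variables; see also [2]. These preprints are used only in the next statement.

**Corollary 2.** *There is an $n$ for which MICP representability of closed semialgebraic subsets of $\mathbb R^n$ is undecidable. This holds for sets given by integer polynomial inequalities with one auxiliary real variable.*

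The unboundedness of $S(\Theta)$ is essential to the proof. We do not know whether representability is decidable for all compact semialgebraic sets.

## 5 Proof of Lemma 4

Write $S=S(\Theta)$. We cover the part of $S$ outside the $C_i$ by convex sets indexed by $\mathbb Z^m$. We then give these sets integer labels that are in general position and grow slowly. A mixed-integer point inside a hole would produce a very good rational approximation to a point of $\Theta$.

**Definition 6.** A distribution $\mu$ is **concentrated at** $j\in\mathbb Z^m$ if
$$\mu\{(\xi,\theta):|\xi-j|>2\}\le c/(1+|j|).$$
It is **spread over** a corner $\Delta$ if
$$\int r_\Delta^2\,d\mu\le\varepsilon^2\qquad\text{and}\qquad\mu(V_{\Delta,i})\ge\lambda_i-4m\varepsilon\quad(0\le i\le m).$$

Let $N_j$ be the closure of the set of $\gamma(\mu)$ with $\mu$ concentrated at $j$. This is a closed convex subset of $K$.

If $\mu$ is spread over $\Delta$, then $v(\gamma(\mu))\ge4$. To see this, discard the set where $r_\Delta\ge1$, whose mass is at most $\varepsilon^2$. Then apply (3) to what remains of $V_{\Delta,0}$ and of its complement.

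**Lemma 5.** *Let $\Delta_0,\dots,\Delta_m$ be corners, and let $\Delta$ be one of them with least size $t$. Suppose $\int\varphi_{\Delta_i,i}\,d\mu<0$ for every $i$. Then one of the following holds.*

- *(i) $v(\gamma(\mu))\le1/2$, and $\mu$ is concentrated at some $j$ with $|j|\le2t+1$.*
- *(ii) $\mu$ is spread over $\Delta$.*

*Proof.* Let $\Delta'=\Delta_i$ be any of the given corners, and mark its data by primes. Then $\varepsilon'\le\varepsilon$, and the hypothesis gives
$$\int r_{\Delta'}^2\,d\mu<\varepsilon^2,\qquad\mu(V_{\Delta',i})>\lambda'_i-\varepsilon. \tag{4}$$
The first inequality applies in particular to $\Delta$.

Let $Y$ have law $\mu$. Let $U$ and $U'$ be the vertices of $\Delta$ and $\Delta'$ assigned to $Y$ by the two partitions. By (4), $\mathbb E|U-U'|^2<4\varepsilon^2$. Since $|U-U'|\ge|\theta-\theta'|$ always, it follows that
$$|\lambda_i-\lambda'_i|<2m\varepsilon,\qquad\Pr(|U-U'|\ge1)<4\varepsilon^2. \tag{5}$$
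Call an index $h$ *heavy* if $\Pr(U=u_h)\ge4\varepsilon^2$. At least one index is heavy, and this notion does not depend on $\Delta'$.

Suppose first that $h$ is the only heavy index. Then $\Pr(U\ne u_h)<4m\varepsilon^2$, and since $s\le t$,
$$v(\gamma(\mu))\le m\,\mathbb E|Y-u_h|^2\le m(2\varepsilon^2+8m\varepsilon^2s^2)\le9m^2c^2\le1/2 .$$
Let $j$ be an integer point nearest to $a^h$, so that $|j|\le2t+1$. If $U=u_h$ and $|Y-U|<1$, then the position of $Y$ is within $2$ of $j$. The remaining outcomes have probability at most $(4m+1)\varepsilon^2\le c/(2t+2)$. This proves (i).

Suppose instead that $h\ne l$ are both heavy. By (5) there are indices $h',l'$ with $|u_h-u'_{h'}|<1$ and $|u_l-u'_{l'}|<1$. Hence
$$|s(e_h-e_l)-s'(e_{h'}-e_{l'})|<2 .$$
Since $s,s'\ge12$, the two vectors have the same sign in every coordinate. This forces $h'=h$, $l'=l$ and $|s-s'|<2$. Consequently, vertices of $\Delta$ and $\Delta'$ with the same index are less than $3$ apart, and those with different indices are more than $9$ apart.

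Thus $U$ and $U'$ have the same index whenever $|U-U'|<1$. By (4) and (5),
$$\mu(V_{\Delta,i})\ge\mu(V_{\Delta',i})-4\varepsilon^2\ge\lambda_i-2m\varepsilon-\varepsilon-4\varepsilon^2\ge\lambda_i-4m\varepsilon .$$
As $i$ was arbitrary, (ii) holds. ∎

**Lemma 6.** *We have $S\subseteq\bigcup_iC_i\cup\bigcup_jN_j$. Moreover, for each $x\in K\setminus S$ there is a corner $\Delta$ such that every $\mu$ with $\gamma(\mu)$ sufficiently close to $x$ is spread over $\Delta$.*

*Proof.* Let $x\in K\setminus\bigcup_iC_i$. For each $i$, choose a corner $\Delta_i$ and $g_i\in\mathcal P$ with $g_i\ge\varphi_{\Delta_i,i}$ and $\hat g_i(x)<0$. If $\gamma(\mu)$ is close to $x$, then $\int\varphi_{\Delta_i,i}\,d\mu\le\hat g_i(\gamma(\mu))<0$. So Lemma 5 applies to all these $\mu$, with the same $\Delta$.

If $x\notin S$, then $v(x)>1$, which excludes (i) near $x$. If $x\in S$, then $v(x)\le1$, which excludes (ii) near $x$. Only finitely many $j$ can occur in (i), so in this case $x$ lies in some $N_j$. ∎

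**Lemma 7.** *Let $J\subseteq\mathbb Z^m$ lie in one residue class modulo $7$. Let $\mu=\sum_{j\in J}\alpha_j\mu_j$ be a finite convex combination in which each $\mu_j$ is concentrated at $j$. If $\mu$ is spread over $\Delta$, then there are distinct $j_0,\dots,j_m\in J$ with*
$$|j_i-a^i|\le3,\qquad|\alpha_{j_i}-\lambda_i|\le7m^2\varepsilon,\qquad\sum_{j\notin\{j_0,\dots,j_m\}}\alpha_j(1+|j|)\le\varepsilon .$$

*Proof.* Put $r_j=\min_i|j-a^i|$, and call $j$ *remote* if $r_j>3$. For remote $j$, at least half the mass of $\mu_j$ lies where $r_\Delta\ge r_j-2\ge r_j/3$. Therefore $\sum_{\rm remote}\alpha_jr_j^2\le18\varepsilon^2$. Since $|j|\le2t+r_j$, we get
$$\sum_{\rm remote}\alpha_j(1+|j|)\le2(1+2t)\varepsilon^2+6\varepsilon^2\le\varepsilon .$$

For each $i$, at most one $j\in J$ satisfies $|j-a^i|\le3$. Call it $j_i$ and put $\beta_i=\alpha_{j_i}$, or put $\beta_i=0$ if there is none. The $j_i$ are distinct because $s\ge12$.

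A point of $W$ with position within $2$ of $j_i$ is within $5$ of $u_i$, so it lies in $V_{\Delta,i}$. Hence $\mu_{j_i}$ has mass at most $c/(t-2)\le2\varepsilon$ outside $V_{\Delta,i}$. Separating the contributions of $j_i$, of the other $j_l$, and of the remote indices gives
$$\lambda_i-4m\varepsilon\le\mu(V_{\Delta,i})\le\beta_i+2\varepsilon+\varepsilon .$$
So $\beta_i\ge\lambda_i-7m\varepsilon>0$, and every $j_i$ exists. Finally, $\sum_i\beta_i\le1=\sum_i\lambda_i$ gives $\beta_i\le\lambda_i+7m^2\varepsilon$. ∎

The labels come from a greedy choice, which is carried out in the appendix.

**Lemma 8.** *For each $\eta\in(0,1]$ there are $d$ and vectors $z_j\in\mathbb Z^d$, $j\in\mathbb Z^m$, such that $|z_j|\le3(1+|j|)^\eta$ and any $m+1$ of them with distinct indices are affinely independent.*

*Proof (of Lemma 4).* Lemma 7 with $J=\{j\}$ shows that a distribution concentrated at $j$ is never spread over a corner. So $N_j\subseteq S$ by Lemma 6, and
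$$S=\bigcup_{i=0}^mC_i\ \cup\bigcup_{j\in\mathbb Z^m}N_j. \tag{6}$$
For $|j|\ge2$, the affine function $\widehat{\|\xi\|^2}$ is at least $(|j|-2)^2/2$ on $N_j$. A bounded set therefore meets only finitely many of the closed convex sets in (6). It follows that $S$ is locally star-shaped.

Now suppose $\Theta$ repels the rationals, with constants $\kappa,\tau$. Choose $\eta>0$ with $m\eta(1+\tau)<1$, and take the labels $z_j$ from Lemma 8. Let $R$ be a large number, to be fixed below. For each of the $7^m$ residue classes modulo $7$, let $J$ consist of its members with $|j|\ge R$, and put
$$M_J=\overline{\operatorname{conv}}\ \bigcup_{j\in J}N_j\times\{z_j\},\qquad T_J=\{x:(x,z)\in M_J\text{ for some }z\in\mathbb Z^d\}.$$
The set $T_J$ is representable, lies in $K$, and contains $N_j$ for each $j\in J$.

It suffices to show that $T_J\subseteq S$ when $R$ is large. Indeed, (6) then expresses $S$ as the union of the $C_i$, the $T_J$, and the $N_j$ with $|j|<R$. This is a finite union, so Proposition 1 applies.

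Suppose that $(x,z)\in M_J$ with $z\in\mathbb Z^d$ and $x\notin S$. Let $\Delta$ be the corner supplied by Lemma 6. The pairs $(\gamma(\mu),\sum_j\alpha_jz_j)$, where $\mu=\sum_{j\in J}\alpha_j\mu_j$ is a convex combination with $\mu_j$ concentrated at $j$, are dense in $M_J$. We may therefore choose one with $\mu$ spread over $\Delta$ and $|z-\sum_j\alpha_jz_j|\le\varepsilon$.

Take $j_0,\dots,j_m$ from Lemma 7. Then $R\le|j_i|\le2t+3$, and so $|z_{j_i}|=O(t^\eta)$. Here and below, implied constants depend only on $m$. The estimates of Lemma 7 give
$$z=\sum_{i=0}^m\lambda_iz_{j_i}+O(t^{\eta-1})=z_{j_0}+\sum_{i=1}^m\theta_i(z_{j_i}-z_{j_0})+O(t^{\eta-1}).$$
The vectors $z_{j_i}-z_{j_0}$ are linearly independent. Keeping $m$ suitable coordinates, we obtain
$$Z\theta=b'+O(t^{\eta-1}),$$
where $b'\in\mathbb Z^m$ and $Z$ is a nonsingular integer matrix with entries $O(t^\eta)$.

Let $q=|\det Z|$, so that $1\le q=O(t^{m\eta})$. Multiplying by the adjugate of $Z$ yields $b\in\mathbb Z^m$ with $|q\theta-b|=O(t^{m\eta-1})$. Hence
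$$\kappa\le q^\tau|q\theta-b|=O\left(t^{m\eta(1+\tau)-1}\right).$$
The exponent is negative and $t\ge(R-3)/2$. This is impossible once $R$ is large enough in terms of $m,\kappa,\tau$ and $\eta$. ∎

## References

1. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
2. Bhargava, M., Burungale, A.: A Diophantine definition of $\mathbb Z$ in $\mathbb Q$. arXiv:2611.16130 (2026)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
4. Cibulka, J., Korbelář, M., Kynčl, J., Mészáros, V., Stolař, R., Valtr, P.: On three measures of non-convexity. Israel J. Math. 218 (2017); arXiv:1410.0407
5. Del Pia, A., Poskin, J.: Characterizations of mixed binary convex quadratic representable sets. Math. Program. 177, 371–394 (2019)
6. Delzell, C.N.: A finiteness theorem for open semi-algebraic sets, with applications to Hilbert's 17th problem. Contemp. Math. 8, 79–97 (1982)
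7. Graham, R.L., Rothschild, B.L., Spencer, J.H.: Ramsey Theory, 2nd edn. Wiley (1990)
8. Jeroslow, R.G., Lowe, J.K.: Modelling with integer variables. Math. Program. Stud. 22, 167–184 (1984)
9. Kojman, M., Perles, M.A., Shelah, S.: Sets in a Euclidean space which are not a countable union of convex subsets. Israel J. Math. 70, 313–342 (1990)
10. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. 47, 720–749 (2022)
11. Lubin, M., Zadik, I., Vielma, J.P.: Mixed-integer convex representability. In: IPCO 2017, LNCS 10328, pp. 392–404 (2017); arXiv:1611.07491
12. OpenAI: Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math (2026)
13. Smoryński, C.: Logical Number Theory I. Springer (1991)
14. Sun, Z.-W.: 27 unknowns for Hilbert's tenth problem over the rationals. arXiv:2610.20691 (2026)
15. Valentine, F.A.: Convex Sets. McGraw-Hill (1964)
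16. Xu, T., Wei, L., Yu, K.: A characterization of compact mixed-integer convex representable sets. arXiv:2612.03152 (2026)
17. Zadik, I., Lubin, M., Vielma, J.P.: Shapes and recession cones in mixed-integer convex representability. Math. Program. 204, 739–752 (2024)

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 1

We may assume that $x$ is not an interior point of $S$. Since $N\subseteq S$, this implies $x\notin N$. We show that near $x$ the set $S$ is the epigraph of a Lipschitz function, and then that this function is convex.

Choose coordinates $(\xi,\zeta)\in\mathbb R^{n-1}\times\mathbb R$ in which $x=0$ and the center $o$ of $N$ lies on the positive $\zeta$-axis. Let $\delta\le\|o\|$ be the radius of $N$. Let $B'\subseteq B$ be an open ball about $0$ of radius at most $\delta/4$. Choose $L$ so large that each vector in the cone $\Lambda=\{\zeta\ge L\|\xi\|\}$ has the form $\sigma w$ with $\sigma\ge0$ and $\|w-o\|<\delta/2$. Then
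$$y\in S\cap B',\quad y'\in B',\quad y'-y\in\Lambda\quad\Longrightarrow\quad y'\in S. \tag{7}$$
Indeed, write $y'-y=\sigma w$ as above. Then $\sigma<1$ and $y+w\in N$, so $y'\in[y,y+w]\subseteq S$.

By (7), $\Lambda\cap B'\subseteq S$. Also, no point of $B'$ with $\zeta<-L\|\xi\|$ lies in $S$, since (7) would then make $0$ an interior point. Choose $r>0$ so that the cylinder $\Omega=\{\|\xi\|<r,\ |\zeta|<3Lr\}$ lies in $B'$. Since $S$ is closed, (7) gives
$$S\cap\Omega=\{(\xi,\zeta)\in\Omega:\ \zeta\ge f(\xi)\}$$
for a semialgebraic function $f$ with $|f(\xi)|\le L\|\xi\|$. Applying (7) to $(\xi,f(\xi))$ and $(\xi',f(\xi)+L\|\xi'-\xi\|)$ shows that $f$ is $L$-Lipschitz.

It remains to show that the restriction $g$ of $f$ to any line is convex. Let $T$ be the intersection of $S$ with the vertical plane over that line. Then $T$ is basic closed and locally star-shaped in this plane, in which we again use coordinates $(\xi,\zeta)$.

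Being semialgebraic and Lipschitz, $g$ is twice continuously differentiable off a finite set, and $g'$ has finite one-sided limits everywhere. If $g''(\xi)<0$, then arbitrarily short chords of the graph starting at $(\xi,g(\xi))$ leave $T$, contrary to (1). So $g''\ge0$ off the finite set, and we need only exclude a downward jump of $g'$.

At such a jump, a translation and a shear give $g(\xi)=-\beta|\xi|+o(|\xi|)$ with $\beta>0$. Put
$$A^+=\{\zeta>-\beta|\xi|\},\qquad A^-=\{\zeta<-\beta|\xi|\}.$$
For fixed $w$ and small $\sigma>0$, we have $\sigma w\in T$ if $w\in A^+$, and $\sigma w\notin T$ if $w\in A^-$.

Let $p$ be a nonzero polynomial among those defining $T$, and let $p^*$ be its nonzero homogeneous part of lowest degree. Then $p^*\ge0$ on $A^+$. This set contains both $w$ and $-w$ for all $w$ near $(1,0)$. So $p^*$ has even degree, as otherwise it would vanish on an open set. Since $-A^-\subseteq A^+$, we also have $p^*\ge0$ on $A^-$.

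Choose $w\in A^-$ at which none of the finitely many $p^*$ vanishes. Then $\sigma w$ satisfies every defining inequality for small $\sigma>0$. This contradicts $\sigma w\notin T$. ∎

### A.2 Proof of the claims in Example 1

Put $P=x_1^2-x_2$, $Q=x_3-3x_1x_2+2x_1^3$ and $T=\{Q^4\ge P^5\}$. The set $\Gamma=\{P=Q=0\}$ is the curve $(h,h^2,h^3)$. Both $P$ and $Q$ are invariant under the affine maps
$$x\mapsto(x_1+h,\ \ x_2+2hx_1+h^2,\ \ x_3+3hx_2+3h^2x_1+h^3), \tag{8}$$
which act transitively on $\Gamma$.

*The set $S$ is not representable.* Let $w_0=(h,h^2,h^3)$ with $h\ne0$ small. At $\sigma w_0$ we have
$$P=\sigma(\sigma-1)h^2,\qquad Q=\sigma(\sigma-1)(2\sigma-1)h^3 .$$
For $\sigma>1$ close enough to $1$, the point $\sigma w_0$ is therefore interior to $S$. On the other hand, $w_0$ is a limit of points $w$ with $Q=0<P$, which lie outside $S$. For such $w$ near $w_0$, we have $\sigma w\in S$ and $[0,\sigma w]\not\subseteq S$. Thus (1) fails at $0$ for every $r$, and Theorem 1 applies.

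*The set $S$ is not strongly nonconvex.* Near a boundary point of $T$ outside $\Gamma$, the set $T$ is given by $P^{5/4}\pm Q\le0$ for one choice of sign. At points with $x_1=0$, the only nonzero block of the Hessian of this function is
$$\begin{pmatrix}\frac52P^{1/4}&\mp3\\ \mp3&\frac5{16}P^{-3/4}\end{pmatrix}.$$
It is positive definite for $0<P<0.007$. By (8), the Hessian is positive semidefinite wherever $P$ lies in this range. Since $P<0.006$ on $S$, the set $S$ is locally convex off $\Gamma$.

Next let $x\ne0$ satisfy $Q(x)^4\le P(x)^5$, and put $\omega=P(x)+x_1^2$, which is positive. Then $P(2x)=2\omega$ and $Q(2x)=2Q(x)+6x_1\omega$. If $x$ is small,
$$|Q(2x)|\le2\omega^{5/4}+6\omega^{3/2}<(2\omega)^{5/4},$$
so $2x\notin T$.

If $S$ were strongly nonconvex, it would contain distinct points $y_i\to y$ with $(y_i+y_l)/2\notin T$ for $i\ne l$. Local convexity forces $y\in\Gamma$. After applying a map (8), which preserves $T$, we may assume $y=0$. Letting $l\to\infty$ shows that $y_i/2$ satisfies $Q^4\le P^5$. By the previous paragraph, $y_i\notin T$ for large $i$, a contradiction. ∎

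### A.3 Proof of Lemma 8

Take an integer $d\ge m-1+m^2/\eta$, and list $\mathbb Z^m$ in order of nondecreasing $|j|$. Suppose $j$ is in place $k$, so that $k\le(2|j|+1)^m$. Put $L=\lceil(2|j|+1)^\eta\rceil$, which is at most $3(1+|j|)^\eta$.

The nonempty sets of at most $m$ earlier labels span fewer than $k^m$ affine subspaces. Each has dimension at most $m-1$, so it contains at most $L^{m-1}$ points of $\{1,\dots,L\}^d$. Since
$$L^{d-m+1}\ge(2|j|+1)^{m^2}\ge k^m,$$
some point of this grid avoids all these subspaces. Let $z_j$ be such a point. Among any $m+1$ labels, each lies outside the affine hull of those chosen before it, so they are affinely independent. ∎
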